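\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FG}{\mathcal F_G}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{A Likelihood-based UCB Approach to Optimal Regret for Repeatable Bandits with Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repeatable bandit problem values each of $K$ machines by the supremum of its rewards. Xu, Deng and Salado proved that their UCBRB rule has regret at most $8(K-1)D^{-1}\ln n+O(K)$ when every machine comes within $\eps$ of its supremum with probability at least $D\eps$. We replace $D\eps$ by an arbitrary continuous envelope and give one rule, which does not need the horizon, that is optimal in two senses. It attains the best possible coefficient of $\ln n$ on each instance outside two boundary cases. It is also minimax optimal up to a universal factor for every envelope, and up to $1+o(1)$ whenever the minimax rate is slowly varying. For linear tails, the minimax regret is $(1+o(1))(K-1)D^{-1}\ln(n/K)$. When the envelope is unknown, we show that a one-parameter family of rules matches any policy, up to a universal factor, for all envelopes at once.
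\end{abstract}

\section{Introduction}
In verification planning, a strategy that has been found once can be used again. A branch of the search is therefore worth as much as the best strategy in it. Xu, Deng and Salado~\cite{xu} modeled this situation as a repeatable bandit problem (RBP). Their UCBRB rule adds the bonus $4\ln n/(Dn_k)$ to the largest reward observed from machine $k$, and their main theorem bounds its regret by $O(\ln n)$.

That theorem is worded for arbitrary distributions on $[0,1]$, but its proof uses a linear lower bound, with known slope $D$, on the probability of a near-maximal reward. The proof gives the leading term $8(K-1)D^{-1}\ln n$. This leaves open how small the regret can be, what happens for thinner tails, and what is lost when the tail bound is unknown. We answer these questions.

First, we determine the minimax regret under every continuous tail envelope, up to universal constants and for all $n\ge K$. When the rate is slowly varying, which includes the setting of~\cite{xu}, we also find the exact leading constant. A rule called KL-UCBRB attains these bounds without knowing the horizon.

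Second, we find the optimal coefficient of $\ln n$ on individual instances and show that the same rule attains it. The coefficient depends on the whole distribution of each suboptimal machine. For linear tails it is always below $(K-1)/D$, and it can be zero.

Third, we describe what is achievable without a tail bound. No policy has logarithmic regret on all distributions on $[0,1]$. However, the worst-case guarantees of any policy can be matched up to a factor of $42$, for all envelopes together, by a rule that uses only sample maxima.

Section~\ref{sec:lit} surveys related work, and Section~\ref{sec:frame} sets up the model. Section~\ref{sec:approach} gives the rule and the theorems, Section~\ref{sec:cases} works out examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

\subsection{Bandits Ranked by Extreme Rewards}
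Galichet et al.~\cite{galichet} used a linear tail condition to analyze a greedy rule that seeks the largest infimum. Xu et al.~\cite{xu} combined that condition with the UCB1 argument of Auer et al.~\cite{auer}. General tail envelopes come from David and Shimkin~\cite{david}, who studied the number of samples needed to find one near-maximal reward. Their lower bound, stated for concave envelopes, hides a rare high reward in a poor machine. We use the same device.

Extreme bandits~\cite{carpentier,nishihara} are evaluated by the single largest reward collected. In that setting, Balef et al.~\cite{balef} bounded the suboptimal plays of an index based on sample maxima by $O(\sqrt n\ln n)$. However, these works do not determine the optimal cumulative regret of an RBP, and we know of no earlier matching bounds for it under a tail envelope.

\subsection{Optimal Regret Bounds}
Lai and Robbins~\cite{lai} and Burnetas and Katehakis~\cite{bk} derived instance-wise lower bounds by change of measure. For means of bounded rewards, Capp\'e et al.~\cite{cappe} developed empirical likelihood indices. Garivier et al.~\cite{switch} combined such an index with the MOSS index of Audibert and Bubeck~\cite{moss} to obtain instance-wise and minimax optimality together. We borrow the idea of combining two indices. We also follow the MOSS analysis in splitting the regret according to the shortfall of the best machine's index.

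Cowan and Katehakis~\cite{cowan} allowed general scores under continuity and concentration conditions, and treated Pareto, uniform and normal models. For general classes, attainability of the lower bound is not automatic, as Ramdas~\cite{ramdas} showed for means. Analogues for means of our results on unknown tails appear in Hadiji~\cite{hadiji} for unknown smoothness and Ashutosh et al.~\cite{ashutosh} for unknown distribution parameters.

\subsection{Monotone Densities and Stochastic Order}
Grenander~\cite{grenander} showed that the maximum likelihood estimate of a decreasing density is the slope of a least concave majorant. Arnold et al.~\cite{arnold} used monotone densities to test stochastic order against the uniform distribution. Larsson et al.~\cite{larsson} established a general duality between optimal betting tests and information projections. Lemma~\ref{lem:proj} is a concrete form of this duality, which we prove directly.

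\section{Repeatable Bandit Framework}\label{sec:frame}

\subsection{Machines and Tail Envelopes}
There are $K\ge2$ independent machines. Machine $k$ yields i.i.d.\ rewards $X_{k,1},X_{k,2},\dots$ from a distribution $F_k$ on $[0,1]$, and $u_k$ is the largest point of its support. Put $u_*=\max_ku_k$ and $\Delta_k=u_*-u_k$. A policy, possibly randomized, plays one machine per round. If machine $k$ receives $n_k$ of the first $n$ plays, the regret considered in~\cite{xu} is
\[
R_n=\sum_{k=1}^K\Delta_kE(n_k).
\]

An \emph{envelope} is a continuous nondecreasing function $G:(0,1]\to(0,1]$ that is not identically $1$. The class $\FG$ consists of the distributions on $[0,1]$ whose supremum $u$ satisfies
\begin{equation}\label{eq:tail}
P(X\ge u-\eps)\ge G(\eps),\qquad 0<\eps\le1 .
\end{equation}
The setting of~\cite{xu} is the \emph{linear envelope} $G(\eps)=\min(1,D\eps)$. Every instance admits some envelope, for example
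\begin{equation}\label{eq:any}
G(\eps)=\theta\int_0^\eps\min_kP(X_{k,1}\ge u_k-z)\,dz,\qquad 0<\theta<1 .
\end{equation}
For $x,v\in[0,1]$, let $H_v(x)=1-G(v-x)$ if $x<v$, and $H_v(x)=1$ otherwise. This function is nondecreasing in $x$ and nonincreasing in $v$. Because $G$ is continuous, \eqref{eq:tail} is equivalent to $F(x)\le H_u(x)$ for all $x\in[0,1]$.

We write $W_n(\pi,G)$ for the supremum of the regret of policy $\pi$ over $\FG^K$. The \emph{minimax regret} is $\inf_\pi W_n(\pi,G)$, where $\pi$ may depend on $n$ and $G$. A policy is \emph{consistent} on a class of instances if $R_n=o(n^a)$ for every $a>0$ on each of them.

\subsection{Measures of Difficulty}
Let $\psi(\delta)=-\ln(1-G(\delta))\in(0,\infty]$. The worst case will be governed by
\begin{equation}\label{eq:rho}
\rho(\tau)=\sup_{0<\delta\le1}\frac{\delta}{\psi(\delta)}\ln\bigl(1+\tau\psi(\delta)\bigr),\qquad\tau>0,
\end{equation}
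where terms with $\psi(\delta)=\infty$ are zero. The function $\rho$ is positive, nondecreasing, at most $\tau$, and tends to infinity. Concavity of the logarithm gives $\rho(\tau/4)\ge\rho(\tau)/4$.

For a suboptimal machine $k$, let $Y_k=H_{u_*}(X_{k,1})$. If $P(Y_k=0)>0$, set $I_k=\infty$. Otherwise, let $g_k$ be the left derivative of the least concave majorant of the distribution function of $Y_k$ on $[0,1]$, and set
\begin{equation}\label{eq:I}
I_k=\int_0^1g_k(y)\ln g_k(y)\,dy .
\end{equation}
The density $g_k$ vanishes above $1-G(\Delta_k)$, so $I_k\ge\psi(\Delta_k)>0$ by Jensen's inequality.

An instance is \emph{regular} if $u_*<1$ and each $Y_k$ either has an atom at zero or is bounded away from zero. The second condition can fail only if the lowest point of the support of $F_k$ is exactly $u_*-\min\{\eps:G(\eps)=1\}$. It always holds when $G<1$.

\section{Proposed Likelihood-based UCB Approach}\label{sec:approach}

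\subsection{The KL-UCBRB Rule}
The rule takes the smaller of two upper confidence bounds. The first has the form $x_k^{max}+b_t/n_k$, where $x_k^{max}$ is the largest reward observed from machine $k$. In round $t$ we use $b_t=b(t/K)$, with
\begin{equation}\label{eq:b}
b(\tau)=\min_{\theta\in\{1,\frac12,\frac14,\dots\}}(1+\theta)^3\rho(\tau/\theta^4).
\end{equation}
The minimum exists because $\rho$ tends to infinity. The function $b$ is nondecreasing, and $\rho\le b\le8\rho$.

The second bound uses all observed rewards. If the supremum of a machine were $v$, then $H_v(X)$ would be stochastically at least as large as a uniform variable. A decreasing density that fits these transformed rewards well is thus evidence against $v$. Let $\mathcal D_m$ be the set of nonincreasing probability densities that are constant on each of the bins $[0,\frac1m],(\frac1m,\frac2m],\dots,(\frac{m-1}m,1]$. Let $m_s$ be the largest power of two not exceeding $\sqrt s$, and define
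\[
T_{k,s}(v)=\max_{h\in\mathcal D_{m_s}}\sum_{i=1}^s\ln h\bigl(H_v(X_{k,i})\bigr)-(m_s+2)\ln(s+1).
\]
This statistic is nondecreasing in $v$, and $T_{k,s}(0)\le0$. With $z_t=\ln t+2\ln\ln t$, the rule is:
\begin{itemize}
\item \textbf{Initialization}: in round $t\le K$, play machine $t$.
\item \textbf{Loop}: in round $t>K$, with current counts $n_k$, play a machine maximizing
\[
UCB_k(t)=\min\Bigl\{x_k^{max}+\frac{b_t}{n_k},\ \sup\{v\in[0,1]:T_{k,n_k}(v)\le z_t\}\Bigr\}.
\]
\end{itemize}
The maximizing $h$ is an isotonic regression of the bin counts, and the supremum over $v$ can be found by bisection. A \emph{maximum rule} uses only the first bound, with any positive nondecreasing sequence $b_t$. UCBRB is of this type.

\subsection{Regret with a Known Envelope}

\begin{theorem}\label{thm:minimax}
Let $G$ be any envelope.
\begin{enumerate}
\item[(a)] For all $n\ge K\ge2$ and every policy $\pi$,
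\begin{align*}
W_n(\text{\rm KL-UCBRB},G)&\le64K\rho(n/K)+K+1,\\
W_n(\pi,G)&\ge(K-1)\max\{\rho(n/K)/12,\ 1/2\}.
\end{align*}
\item[(b)] Suppose $\rho(2\tau)/\rho(\tau)\to1$ as $\tau\to\infty$. Then the minimax regret and the worst-case regret of KL-UCBRB both equal
\[
(1+o(1))(K-1)\rho(n/K)
\]
as $n/K\to\infty$, uniformly in $K$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:instance}
For every envelope $G$ and every instance in $\FG^K$, KL-UCBRB satisfies
\[
\limsup_{n\to\infty}\frac{R_n}{\ln n}\le C_*:=\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k}.
\]
On every regular instance, every policy consistent on $\FG^K$ satisfies $\liminf R_n/\ln n\ge C_*$. In particular, KL-UCBRB has $R_n/\ln n\to C_*$ on regular instances.
\end{theorem}

\subsection{Regret with an Unknown Envelope}
Without knowledge of $G$, a player must trade off performance under different envelopes. The next theorem shows that maximum rules realize every possible trade-off up to a constant factor. An instance is \emph{deterministic} if each $F_k$ is a point mass. Such instances belong to $\FG^K$ for every $G$.

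\begin{theorem}\label{thm:unknown}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge K$ and every policy $\pi$, there is a maximum rule $\pi'$ with constant $b_t$ such that $W_n(\pi',G)\le42\,W_n(\pi,G)$ for all envelopes $G$ simultaneously.
\item[(b)] Fix $K$ and $c,D>0$ with $cD<1$. Among policies that may know $n$ and have worst-case regret at most $(1+o(1))(K-1)c\ln n$ on deterministic instances, the optimal worst-case regret under the linear envelope of slope $D$ is $n^{1-cD+o(1)}$.
\item[(c)] A policy consistent on all instances on $[0,1]$ has $R_n/\ln n\to\infty$ whenever $u_*<1$ and some machine is suboptimal. Conversely, a maximum rule with $b_t/\ln t\to\infty$ has $R_n=O(b_n)$ on every instance.
\end{enumerate}
\end{theorem}

\section{Illustrative Cases}\label{sec:cases}

\subsection{Scenario 1: Linear Tails}
Let $A=\sup_\delta\delta/\psi(\delta)$. For $\tau\ge1$ we have $\ln(1+\tau\psi)\le\ln\tau+\psi$, so $\rho(\tau)\le A\ln\tau+1$. Fixing $\delta$ in \eqref{eq:rho} gives the matching lower limit, so $\rho(\tau)/\ln\tau\to A$, also when $A=\infty$. Moreover, $A$ is finite exactly when $G(\eps)/\eps$ is bounded away from zero. By Theorem~\ref{thm:minimax}, a linear tail bound is therefore necessary and sufficient for logarithmic worst-case regret.

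For the linear envelope, $A=1/D$ and $\psi(\Delta)>D\Delta$. Hence
\[
\inf_\pi W_n(\pi,G)=(1+o(1))\frac{K-1}{D}\ln\frac nK,
\qquad C_*<\frac{K-1}D .
\]
The coefficient in~\cite{xu} is $8/D$ per suboptimal machine, and the gain on an individual instance can far exceed a factor of eight. For example, let $D=1$ and $u_*=0.9$, and let machine $k$ pay $0$ or $0.5$ with equal probability. Then $g_k=5$ on $(0,0.1]$ and $g_k=1$ on $(0.1,0.6]$. So $I_k=\frac12\ln5$, and this machine contributes less than $0.5$ to $C_*$. A suboptimal machine that can pay less than $u_*-1/D$ contributes nothing.

\subsection{Scenario 2: Thinner Tails}
For $G(\eps)=\eps/\ln(e/\eps)$, the supremum in \eqref{eq:rho} is reached at $\delta=\tau^{-1/2+o(1)}$. The minimax regret is then $(\frac14+o(1))(K-1)\ln^2(n/K)$. For $G(\eps)=\eps^\beta$ with $\beta>1$, the relevant scale is $\delta=\tau^{-1/\beta}$, and the minimax regret has order $K^{1/\beta}n^{1-1/\beta}$. In both cases, KL-UCBRB still has logarithmic regret on each fixed instance.

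\subsection{Discussion}
Rewards in a tree search drift over time, as noted in~\cite{xu}. The upper bounds in Theorem~\ref{thm:minimax} tolerate some drift. They only require that rewards of machine $k$ never exceed $u_k$, and that each reward of one optimal machine satisfies \eqref{eq:tail} with $u=u_*$, conditionally on that machine's earlier rewards. The proofs are the same, with conditional quantile functions in Lemma~\ref{lem:split}.

\section{Conclusion}\label{sec:concl}
We have extended the logarithmic regret theorem of~\cite{xu} to every continuous tail envelope and sharpened it to matching instance-wise and worst-case bounds, attained by one rule. We have also determined the cost of not knowing the envelope.

Three limitations remain. First, the lower bound in Theorem~\ref{thm:instance} excludes the two kinds of nonregular instance. Second, polynomial minimax rates are determined only up to constants. Third, the rule in Theorem~\ref{thm:unknown}(a) depends on the horizon. Removing these limitations and analyzing a full AND/OR tree search are natural next steps.

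\section*{Appendix}
In the upper bounds, machine $1$ is optimal. Define
\[
Z_s=u_*-\max_{i\le s}X_{1,i},\qquad
\eta(b)=\sup_{s\ge1}(Z_s-b/s)_+,\qquad
\varphi(r)=\sup_{0<\delta\le1}\delta e^{-r\psi(\delta)/\delta},
\]
and write $\eta_t=\eta(b_t)$.

\begin{lemma}\label{lem:short}
Let $r,\eps>0$, $0<\theta\le1$, $b\ge(1+\theta)^2r$ and $\delta_j=\eps(1+\theta)^j$. Then
\begin{equation}\label{eq:peel}
P(\eta(b)>\eps)\le\sum_{j\ge0:\ \delta_j<1}e^{-(1+\theta)r\psi(\delta_j)/\delta_j},
\qquad E\eta(b)\le\frac{3\varphi(r)}{\theta^2}.
\end{equation}
Moreover, $\varphi(\rho(\tau))\le\rho(\tau)/\tau$ for all $\tau>0$.
\end{lemma}

\begin{proof}
The sequence $Z_s\le1$ is nonincreasing, and $P(Z_s>\delta)\le e^{-s\psi(\delta)}$ by \eqref{eq:tail}. If $\eta(b)>\eps$, then $Z_s>\eps+b/s$ for some $s$. Choose $j\ge0$ with $\delta_j<Z_s\le\delta_{j+1}$. Then $s>b/\delta_{j+1}\ge(1+\theta)r/\delta_j$, so $Z_{\lceil(1+\theta)r/\delta_j\rceil}>\delta_j$. A union bound gives the first inequality.

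Its $j$th term is at most $(\varphi(r)/\delta_j)^{1+\theta}$, so the sum is at most $\frac2\theta(\varphi(r)/\eps)^{1+\theta}$. Integrating this over $\eps>\varphi(r)$ gives $E\eta(b)\le\varphi(r)(1+2/\theta^2)$.

Finally, suppose $\psi(\delta)<\infty$ and put $y=\rho(\tau)\psi(\delta)/\delta$. By \eqref{eq:rho}, $\tau\psi(\delta)\le e^y-1\le ye^y$. This rearranges to $\delta e^{-y}\le\rho(\tau)/\tau$.
\end{proof}

\begin{lemma}\label{lem:split}
Call round $t>K$ \emph{faulty} if $T_{1,s}(u_*)>z_t$ for some $s$. The expected number of faulty rounds is at most $2$. For $0<\lambda\le1$, KL-UCBRB satisfies
\begin{equation}\label{eq:split}
R_n\le(K-1)\bigl(1+(1+\lambda)b_n\bigr)+\frac2\lambda\sum_{t=K+1}^nE\eta_t+2 .
\end{equation}
Every maximum rule satisfies \eqref{eq:split} without the last term.
\end{lemma}

\begin{proof}
Write $X_{1,i}=F_1^{-1}(U_i)$ with independent uniform variables $U_i$. Then $H_{u_*}(X_{1,i})\ge F_1(X_{1,i})\ge U_i$. Let $p$ be the vector of bin frequencies of $U_1,\dots,U_s$, and let $d(p)=\sum_jp_j\ln(m_sp_j)$. For every $h\in\mathcal D_{m_s}$,
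\[
\sum_{i\le s}\ln h(H_{u_*}(X_{1,i}))\le\sum_{i\le s}\ln h(U_i)\le s\,d(p).
\]
There are at most $(s+1)^{m_s}$ possible vectors $p$, each of probability at most $e^{-sd(p)}$ \cite[Section 11.1]{cover}. Thus $P(T_{1,s}(u_*)>z_t)\le(s+1)^{-2}e^{-z_t}$. Summing over $s$ and $t$ gives at most $\sum_{t\ge3}1/(t\ln^2t)<2$.

In a round that is not faulty, and in every round $t>K$ of a maximum rule, the index of machine $1$ is at least $u_*-\eta_t$. Suppose machine $k$ is chosen in such a round $t\le n$, after $s\ge1$ earlier plays. Then
\begin{equation}\label{eq:play}
\Delta_k\le b_n/s+\eta_t .
\end{equation}
So either $\Delta_k\le(1+1/\lambda)\eta_t\le2\eta_t/\lambda$, or $s\Delta_k\le(1+\lambda)b_n$. Plays of the second kind cost at most $(1+\lambda)b_n$ per suboptimal machine. Initialization costs at most $K-1$, and each faulty round costs at most $1$.
\end{proof}

\begin{lemma}\label{lem:hide}
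Fix $n\ge K$ and a policy $\pi$, and let $(K-1)r$ be its worst-case regret on deterministic instances. Then $r\ge1/2$. For every envelope, every $\theta\in(0,1)$, every $\delta$ with $\psi(\delta)<\infty$ and every $\ell\ge r/((1-\theta)\delta)$,
\[
W_n(\pi,G)\ge\theta\delta(n-\ell)e^{-\ell\psi(\delta)} .
\]
\end{lemma}

\begin{proof}
Let one uniformly chosen machine pay $1$ and the others pay $0$. On average, at least $(K-1)/2$ plays are lost before it is found. Hence $r\ge1/2$.

Next let machine $1$ always pay $(1-\theta)\delta$ and the others pay $0$. Some $k\ge2$ has $E(n_k)\le\ell$. Change that machine so that it pays $\delta$ with probability $G(\delta)$ and $0$ otherwise. The new distribution lies in $\FG$, and every other machine now has gap at least $\theta\delta$. The probability of each history of the old instance is multiplied by $e^{-n_k\psi(\delta)}$. So the new regret is at least $\theta\delta E[(n-n_k)e^{-n_k\psi(\delta)}]$, with the expectation taken in the old instance. The function $x\mapsto(n-x)_+e^{-x\psi(\delta)}$ is convex and nonincreasing, and Jensen's inequality gives the claim.
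\end{proof}

\begin{lemma}\label{lem:proj}
Fix a suboptimal machine $k$, and write $X=X_{k,1}$, $Y=Y_k$ and $g=g_k$.
\begin{enumerate}
\item[(a)] If $P(Y=0)=0$, then $g(Y)>0$ almost surely, $E\ln g(Y)=I_k$, and $E[\one\{Y\le y\}/g(Y)]\le y$ for $0<y\le1$.
\item[(b)] For every $\kappa<I_k$, there are $v\in(u_k,u_*)$, a power of two $m$ and a strictly positive $h\in\mathcal D_m$ such that $E\ln h(H_v(X))>\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Phi$ be the distribution function of $Y$ and $\hat\Phi$ its least concave majorant. Since $\Phi(0+)=0$, we have $\hat\Phi(y)=\int_0^yg$. For $c>0$, left continuity gives $\{g\ge c\}=(0,y_c]$, possibly with $y_c=0$.

We claim that $\hat\Phi(y_c)=\Phi(y_c)$. This is clear if $y_c\in\{0,1\}$. Otherwise, a strict inequality and the upper semicontinuity of $\Phi$ would make $\hat\Phi$ affine near $y_c$, contradicting the definition of $y_c$. Thus $P(g(Y)\ge c)=\int g\one\{g\ge c\}$ for all $c>0$. It follows that $g(Y)>0$ almost surely and
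\begin{equation}\label{eq:law}
E f(g(Y))=\int_{\{g>0\}}f(g)\,g\qquad\text{for all Borel }f\ge0 .
\end{equation}
Since $g\ln g\ge-1/e$, the negative part of $\ln g(Y)$ is integrable, and $E\ln g(Y)=I_k$.

Now put $c=g(y)$, and let $y'\le y$ be the length of $\{g>c\}$. The event $\{g(Y)>c\}$ lies inside $\{Y\le y\}$, and by \eqref{eq:law} it contributes $y'$ to the expectation. If $c=0$, we are done. Otherwise $g(Y)=c$ on the rest of $\{Y\le y\}$. That part has probability $\Phi(y)-\hat\Phi(y')\le\hat\Phi(y)-\hat\Phi(y')=c(y-y')$, so it contributes at most $y-y'$.

(b) We first choose a nonincreasing $f:(-\infty,1]\to[0,M]$ with $\int_0^1f\le1$ and $E\ln f(Y)>\kappa$. Set $f=M$ on $(-\infty,0]$. On $(0,1]$, set $f=1$ if $P(Y=0)>0$, and $f=\min(g,M)$ otherwise. A large $M$ works, in the second case by (a) and monotone convergence.

Let $h_0$ equal $f((j-2)/m)+1/m$ on the $j$th of $m$ bins. Then $\int h_0\le1+(2M+1)/m$. Since $G$ is uniformly continuous on $[\Delta_k/2,1]$, some $v\in(u_k,u_*)$ satisfies $H_v\le H_{u_*}+1/m$ on $[0,u_k]$. If $H_v(X)$ lies in bin $j$, then $Y\ge(j-2)/m$, so $h_0(H_v(X))\ge f(Y)$. Hence $h=h_0/\int h_0$ satisfies
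\[
E\ln h(H_v(X))\ge E\ln f(Y)-(2M+1)/m,
\]
which exceeds $\kappa$ when $m$ is a large power of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} Let $\theta_t$ be a minimizer in \eqref{eq:b} at $t/K$. Fix $\theta$, and split the rounds $K<t\le n$ with $\theta_t=\theta$ into groups $i=0,1,\dots$ according to
\[
b_n(1+\theta)^{-i-1}<b_t\le b_n(1+\theta)^{-i}.
\]
Let $t'$ be the last round of a nonempty group, and put $\tau=t'/(K\theta^4)$. Every round of the group has $b_t\ge b_{t'}/(1+\theta)=(1+\theta)^2\rho(\tau)$. Lemma~\ref{lem:short} gives
\[
E\eta_t\le\frac{3\rho(\tau)}{\theta^2\tau}\le\frac{3K\theta^2b_n(1+\theta)^{-i-3}}{t'} .
\]
The group has at most $t'$ rounds. Summing over the groups yields
\begin{equation}\label{eq:sum}
\sum_{K<t\le n:\ \theta_t=\theta}E\eta_t\le3Kb_n\frac{\theta}{(1+\theta)^2}\le3Kb_n\min(\theta,\tfrac14).
\end{equation}
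The sum over all dyadic $\theta$ is at most $3Kb_n$. With $\lambda=1$, \eqref{eq:split} gives $R_n\le8Kb_n+K+1$. Since $b_n\le8\rho(n/K)$, the upper bound in (a) follows.

In (b), monotonicity gives $\rho(a\tau)/\rho(\tau)\to1$ for every fixed $a>0$. Hence $b(\tau)/\rho(\tau)\to1$. Any minimizer in \eqref{eq:b} satisfies $(1+\theta)^3\le b(\tau)/\rho(\tau)$, so the minimizers tend to zero. Given $\lambda$, choose an integer $\tau_0$ beyond which they are at most $\lambda^2$. This choice does not depend on $K$. Applying \eqref{eq:sum} up to round $K\tau_0$ and then up to round $n$ gives
\[
\sum_{t=K+1}^nE\eta_t\le3Kb(\tau_0)+6K\lambda^2b_n .
\]
By \eqref{eq:split} and $K\le2(K-1)$,
\[
R_n\le(K-1)\bigl[(1+25\lambda)b(n/K)+12b(\tau_0)/\lambda+3\bigr].
\]
Let $n/K\to\infty$ and then $\lambda\to0$.

\emph{Lower bounds.} Write $W=W_n(\pi,G)$. By Lemma~\ref{lem:hide}, $W\ge(K-1)r\ge(K-1)/2$, and we may take $\ell=W/((K-1)(1-\theta)\delta)$ there. With $\psi=\psi(\delta)$, the lemma gives $(K-1)\ell\ge\theta(n-\ell)e^{-\ell\psi}$, and so $\theta n\le K\ell e^{\ell\psi}$. Therefore
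\[
\theta^2\psi n/K\le\theta\ell\psi e^{\ell\psi}\le e^{\ell\psi}(e^{\theta\ell\psi}-1)\le e^{(1+\theta)\ell\psi}-1 .
\]
Solving for $W$ and taking the supremum over $\delta$ gives
\[
W\ge\frac{1-\theta}{1+\theta}(K-1)\rho(\theta^2n/K).
\]
For (a), take $\theta=1/2$. For (b), let $n/K\to\infty$ and then $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
\emph{Upper bound.} Fix $\eps\in(0,1)$. For a round with $\theta_t=\theta$, apply \eqref{eq:peel} with $r=\rho(\tau)$ and $\tau=t/(K\theta^4)$. The sum has at most $1/(\theta\eps)$ terms. By \eqref{eq:rho} and $\psi(\delta_j)\ge G(\eps)$, each is at most $(1+\tau G(\eps))^{-1-\theta}$. Summing over rounds and over dyadic $\theta$,
\begin{equation}\label{eq:finite}
\sum_{t>K}P(\eta_t>\eps)\le\sum_\theta\frac1{\theta\eps}\int_0^\infty\Bigl(1+\frac{tG(\eps)}{K\theta^4}\Bigr)^{-1-\theta}dt
=\sum_\theta\frac{K\theta^2}{\eps G(\eps)}<\infty .
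\end{equation}

Fix a suboptimal $k$ and $0<\kappa<I_k$, and take $v,m,h$ from Lemma~\ref{lem:proj}(b). By Lemma~\ref{lem:split} and \eqref{eq:finite}, the expected number of rounds that are faulty or have $\eta_t>(u_*-v)/2$ is finite. In every other round $K<t\le n$, we have $UCB_1(t)>v$. Choosing machine $k$ after $s$ earlier plays then requires $T_{k,s}(v)\le z_n$. Each value of $s$ occurs in at most one such choice, so
\[
E(n_k)\le z_n/\kappa+\sum_{s\ge1}P\bigl(T_{k,s}(v)\le\kappa s\bigr)+O(1).
\]
For $s\ge m^2$ we have $h\in\mathcal D_{m_s}$, and the penalty in $T_{k,s}$ is $o(s)$. The variables $\ln h(H_v(X_{k,i}))$ are bounded and i.i.d.\ with mean greater than $\kappa$. The series therefore converges by Hoeffding's inequality. Divide by $\ln n$, let $n\to\infty$, and then let $\kappa\uparrow I_k$.

\emph{Lower bound.} Fix a suboptimal $k$ with $I_k<\infty$, and let $\theta\in(0,1)$. Let $a$ be the lowest point of the support of $F_k$. By regularity and continuity, $H_{u_*}$ is bounded away from zero on $[a,u_k]$. So some $v\in(u_*,1]$ satisfies $H_v\ge(1-\theta)H_{u_*}$ there. Define
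\[
F'(dx)=\frac{1-\theta}{g_k(H_{u_*}(x))}F_k(dx)\quad\text{on }[a,u_k],
\]
and put the remaining mass at $v$. By Lemma~\ref{lem:proj}(a), this remaining mass is at least $\theta$, and $F'(x)\le(1-\theta)H_{u_*}(x)\le H_v(x)$ on $[a,u_k]$. The distribution function $F'$ is zero below $a$ and constant on $[u_k,v)$, so $F'\le H_v$ everywhere. Thus $F'\in\FG$ has supremum $v$, and $KL(F_k,F')=I_k-\ln(1-\theta)$.

Let $P'$ refer to the instance with $F_k$ replaced by $F'$. For any event $B$ determined by the first $n$ rounds, the chain rule and data processing for relative entropy give~\cite{gms}
\[
E(n_k)\,KL(F_k,F')\ge P(B)\ln\frac1{P'(B)}-\ln2 .
\]
Take $B=\{n_k\le n/2\}$. Machine $k$ is suboptimal under $P$ and uniquely optimal under $P'$. Consistency gives $P(B)\to1$ and $P'(B)\le n^{-1+o(1)}$. Hence $\liminf E(n_k)/\ln n\ge1/(I_k-\ln(1-\theta))$. Let $\theta\to0$, multiply by $\Delta_k$, and sum over $k$.
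\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
(a) Take $r$ from Lemma~\ref{lem:hide}, and let $\pi'$ use $b_t=8r$. This choice does not involve $G$. Write $W=W_n(\pi,G)\ge(K-1)r$. The lemma with $\theta=1/2$ and $\ell=2r/\delta$ gives $2W\ge n\delta e^{-2r\psi(\delta)/\delta}-2r$. Hence $n\varphi(2r)\le4W$. Lemma~\ref{lem:short} with $\theta=1$, Lemma~\ref{lem:split} with $\lambda=1$, and $r\ge1/2$ now yield
\[
W_n(\pi',G)\le(K-1)(1+16r)+6n\varphi(2r)\le18W+24W .
\]

(b) Fix $\theta\in(0,1)$ and a small $\delta>0$. For large $n$, Lemma~\ref{lem:hide} applies with $\ell=\frac{(1+\theta)c\ln n}{(1-\theta)\delta}$. It gives
\[
\liminf_{n\to\infty}\frac{\ln W_n(\pi,G)}{\ln n}\ge1-\frac{1+\theta}{1-\theta}\cdot\frac{c\,\psi(\delta)}\delta ,
\]
and the right side tends to $1-cD$ as $\theta,\delta\to0$.

For attainment, use the maximum rule with $b_t=c\ln n$. On deterministic instances $\eta_t=0$, so \eqref{eq:play} bounds its regret by $(K-1)(1+c\ln n)$. Under the linear envelope, $\varphi(r)\le e^{-Dr}$. Lemmas~\ref{lem:short} and~\ref{lem:split} then bound its worst-case regret by $O(n^{1-cD/(1+\theta)^2})$ for each fixed $\theta\in(0,1]$.

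(c) Under the envelope \eqref{eq:any}, we have $G\le\theta$, so the instance is regular and $Y_k\ge1-\theta$. Hence $g_k\le1/(1-\theta)$ and $I_k\le-\ln(1-\theta)$. Apply Theorem~\ref{thm:instance} and let $\theta\to0$.

For the converse, we may assume that some gap is positive. Let $\eps$ be half the smallest positive gap, and let $q=P(X_{1,1}<u_*-\eps)<1$. Since $Z_s\le1$, the event $\eta_t>\eps$ forces $Z_s>\eps$ for some $s>b_t$. Its probability is thus at most $q^{b_t}$, which is summable. In all other rounds, \eqref{eq:play} gives $s\Delta_k\le2b_n$. Therefore $R_n\le2(K-1)b_n+O(1)$.
\end{proof}

\end{document}
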